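# A Short Proof of How Many Same-looking Objects a U-Net Can Distinguish

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling lets an encoder-decoder CNN assign different embeddings to objects that look the same. Rumberger et al. quantified this effect: a U-Net on $d$-dimensional images, with $l$ pooling layers of factor $f$, can implement $f^{dl}$ output functions that differ relative to their own position, and no more. We give a proof that takes one paragraph per direction. The lower bound follows because a non-constant function with a finite receptive field is not invariant under any nonzero shift. The upper bound follows from one substitution in the layer equations, written in input coordinates. We deduce that at most $f^{dl}$ same-looking objects can be distinguished, and we give an explicit image that attains this number. The image also works for nearest-neighbor upsampling, where attainment was originally shown by experiment.

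## 1. Introduction

Instance segmentation by metric learning predicts an embedding for each pixel and then clusters the embeddings [3]. A fully shift equivariant network gives identical embeddings to identical objects in identical surroundings, which has been raised as an objection to the approach [5]. Networks with pooling, however, are only periodically equivariant [9]. Rumberger et al. [7] determined the consequence for U-Nets [6]. Their central result, Lemma 1 of [7], counts the distinct output functions of a U-Net, and their bound of $f^{dl}$ distinguishable objects follows from it.

Their proof is the only one of the full statement that we know. For the lower bound, it derives a closed form for a particular network, builds an image that increases along a diagonal ordering of the pixels, and locates the maximum in each pooling block. For the upper bound, it computes how each type of layer converts input shifts into output shifts, and combines the conversion factors recursively over the levels. Related level-by-level arguments appear in a proof sketch for strided layers by Huang et al. [4] and, for U-Nets with adaptive sampling, in Chaman and Dokmanić [1].

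We remove both computations. For the lower bound we keep the network of [7], whose decoder copies one bottleneck pixel to $f^{dl}$ output pixels. Example 1 in the supplement of [7] notes that the resulting functions are equal in an absolute sense, yet distinct in a relative sense. Our observation is that the first property *implies* the second, by the folklore fact that a local, shift invariant function is constant. For the upper bound we regard subsampling as restriction to a subgroup, an idea of Cohen and Welling [2] that Xu et al. [8] also apply to upsampling. All layers then undergo the same shift, so there are no conversion factors to track. No result of these papers is assumed below.

## 2. Analysis of Shift Equivariance

We first write down the networks and the notions of [7], and then prove the count. Throughout,

$$N=f^l,\qquad B=\{0,\dots,N-1\}^d,\qquad J=\{0,\dots,f-1\}^d,\qquad L_k=f^k\mathbf Z^d .$$

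Images are vector-valued functions on $\mathbf Z^d$, and $(T_vI)(x)=I(x-v)$ is the shift by $v$. Finite images are covered in Sec. 2.1.

A *U-Net* descends from level $0$ to the bottleneck at level $l$ by max-pooling, and returns to level $0$ by upsampling, with convolutions in between. Each upsampling is followed by a skip connection from the encoder and by at least one convolution. We place the array entry with index $z$ of a level-$k$ feature map at the position $f^kz\in L_k$. A layer with input $F$ and output $G$ then takes one of four forms:

$$
\begin{aligned}
&\text{convolution:} & G(x)&=\sigma\Big(b+\sum_{j\in K}W_jF(x+f^kj)\Big), && x\in L_k,\\
&\text{pooling:} & G(x)&=\max_{j\in J}F(x+f^kj), && x\in L_{k+1},\\
&\text{upsampling:} & G(x+f^kj)&=b+P_jF(x), && x\in L_{k+1},\ j\in J,\\
&\text{skip connection:} & G(x)&=\big(F(x),\,F'(x+f^kc)\big), && x\in L_k.
\end{aligned}
\tag{1}
$$

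Here $K\ni0$ is the finite index set of the kernel, $F'$ is the encoder map of level $k$, and $c\in\mathbf Z^d$ is the fixed cropping offset. The maximum and the nonlinearity $\sigma$ act channel by channel. As in the proof in [7], $\sigma$ is the ReLU; Sec. 2.2 treats other choices. *Fixed* (nearest-neighbor) upsampling has $b=0$ and $P_j=\mathrm{Id}$, whereas *learnt* upsampling has free $b$ and $P_j$.

A choice of weights and biases is an *instance* $\mathrm U$ of the U-Net. The U-Net has the *capacity* for a property if some instance has that property. The *output function* at $x$ is $\mathrm u_x(I)=\mathrm U(I)(x)$. By (1), it depends on only finitely many input pixels, its *receptive field*.

**Definition 1 (Absolute and Relative Equality [7]).** *We call $\mathrm u_x$ and $\mathrm u_y$ absolute-equal if $\mathrm u_x=\mathrm u_y$, and relative-equal if $\mathrm u_x=\mathrm u_y\circ T_{y-x}$. If the latter fails, they are relative-distinct.*

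**Definition 2 (Periodic-$t$ Shift Equivariance [7, 9]).** *An instance is periodic-$t$ shift equivariant if $t$ is the least positive integer such that it commutes with $T_v$ for all $v\in t\mathbf Z^d$.*

**Lemma 1 (Number of Relative-distinct Functions [7]).** *For any U-Net, the largest number of pairwise relative-distinct output functions in an instance is exactly $N^d=f^{dl}$.*

**Proof 1.**

**Part I (at least $N^d$).** Let every $W_0$ and every learnt $P_j$ have entry $1$ in position $(1,1)$, and set all other weights and biases to zero. This *pass-through instance* hands on the first channel and ignores the skip connections. Its decoder computes all output pixels in $B$ from the bottleneck pixel $0$ by the same operations. Hence the $\mathrm u_x$ with $x\in B$ are one and the same function $g$. The constant images $\mathbf 0$ and $\mathbf 1$ keep their first channel, so $g(\mathbf 0)\ne g(\mathbf 1)$. Suppose that $\mathrm u_x$ and $\mathrm u_y$ are relative-equal, with $x,y\in B$ and $v=y-x\neq0$. Then $g=g\circ T_v$, and so $g=g\circ T_{nv}$ for all $n\ge1$. Let $I$ equal $1$ on the receptive field of $g$ and $0$ elsewhere. For large $n$, the image $T_{nv}I$ vanishes on that finite set, which gives the contradiction

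$$g(\mathbf 1)=g(I)=g(T_{nv}I)=g(\mathbf 0).$$

**Part II (at most $N^d$).** Take any instance and any $v\in L_l$. In every line of (1), $x$ ranges over a lattice that contains $v$, and occurs only in arguments of the form $x+\text{constant}$. Substituting $x-v$ for $x$ therefore shows that the equations remain true when all feature maps are shifted by $v$. The equations determine the output from the input, so

$$\mathrm U(T_vI)=T_v\,\mathrm U(I)\qquad\text{for all } v\in L_l=N\mathbf Z^d. \tag{2}$$

At position $x+v$, this reads $\mathrm u_{x+v}(T_vI)=\mathrm u_x(I)$. Thus positions that are congruent modulo $N$ carry relative-equal functions, and there are only $N^d$ congruence classes. ∎

**Corollary 1 (Exact Period).** *Every U-Net has an instance that is periodic-$f^l$ shift equivariant.*

**Proof 2.** By (2), the pass-through instance commutes with all shifts in $N\mathbf Z^d$. If it commuted with the shift by $v=(t,0,\dots,0)$ for some $0<t<N$, then $\mathrm u_0$ and $\mathrm u_v$ would be relative-equal. Part I excludes this, since $0,v\in B$. ∎

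### 2.1. Finite images and tile-and-stitch

As in [7], convolutions on finite images are valid, that is, unpadded. Index all arrays and kernels from $0$. Every entry that the finite network computes is then given by (1). Its output is therefore the restriction of $\mathrm U(I)$ to the output window, for any extension $I$ of the input to $\mathbf Z^d$. Shifting a finite input means taking another crop of $I$. Part II thus applies to every output window. Part I applies as soon as the window has edge length at least $N$, which by Part II is also necessary.

A tile taken at offset $v$, processed, and pasted back is a restriction of $T_v\mathrm U(T_{-v}I)$. If the output tiles form a grid whose edge length is a multiple of $N$, all offsets lie in $L_l$. By (2), the stitched result then equals the whole-image prediction. This is Corollary 4 of [7].

### 2.2. Other nonlinearities

Lemma 1 holds for every non-constant $\sigma:\mathbf R\to\mathbf R$, which may vary between layers. Part II does not use the form of $\sigma$, and Part I uses it only to obtain $g(\mathbf 0)\neq g(\mathbf 1)$. To retain this inequality, go through the convolutions in order. In each, choose the single nonzero weight and the first-channel bias so that the two distinct constants arriving from $\mathbf 0$ and $\mathbf 1$ are sent to points where $\sigma$ takes different values.

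## 3. Analysis of the Consequences for Instance Segmentation

Following [7], objects with centers $x$ and $y$ are *same-looking* if $T_{y-x}I=I$, and we compare objects by the embeddings of their center pixels. An instance *distinguishes* a set of objects if these embeddings are pairwise different. We first bound the size of such a set and then attain the bound. In this section $\sigma$ is again the ReLU.

### 3.1. Counting Distinguishable Objects

**Corollary 2.** *No instance distinguishes two same-looking objects whose offset lies in $f^l\mathbf Z^d$. Hence no instance distinguishes more than $f^{dl}$ same-looking objects.*

**Proof 3.** If $T_vI=I$ and $v\in L_l$, then (2) gives $T_v\mathrm U(I)=\mathrm U(I)$. The two objects therefore receive equal embeddings at all corresponding pixels. Among more than $N^d$ centers, two are congruent modulo $N$. ∎

For objects on a grid of spacing $p$, the centers meet all classes modulo $N$ exactly when $p$ and $N$ are co-prime. Co-primality is thus necessary for attaining the bound. Our constructions use the linear function

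$$h(z)=z_1+Nz_2+\dots+N^{d-1}z_d,$$

which is injective on $B$ by uniqueness of base-$N$ expansions. The first construction is a periodic version of the increasing image in [7].

**Corollary 3.** *Let $p\ge 2N-1$ be co-prime to $N$, for example $p=2N-1$. There is a $p$-periodic image in which every U-Net, with fixed or learnt upsampling, has the capacity to distinguish $f^{dl}$ same-looking objects.*

**Proof 4.** The object is the cube $\{0,\dots,2N-2\}^d$, with intensity $h$ in the first channel and center $m=(N-1,\dots,N-1)$. Repeat it with period $p$ along every axis, on a zero background.

Consider the center $x=pa+m$ with $a\in B$, and let $r=x\bmod N\in B$. The image is non-negative, so the pass-through instance returns at $x$ the maximum intensity in the pooling block

$$x-r+B=pa+(m-r+B).$$

All coordinates of points in $m-r+B$ lie between $0$ and $2N-2$, so the block lies inside the object. Its maximum is therefore $h(2m-r)=h(2m)-h(r)$. As $a$ runs through $B$, so does $r$, because $p$ is invertible modulo $N$. The $N^d$ embeddings are thus pairwise different. ∎

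For example, with $d=1$ and $N=4$, the image repeats $0,1,\dots,6$. The centers $3,10,17,24$ receive the embeddings $3,4,5,6$.

### 3.2. Location awareness with learnt upsampling

With fixed upsampling, some restriction on $p$ is unavoidable, since $p=1$ gives a constant input and hence a constant output. With learnt upsampling, co-primality suffices. The following is the construction of Corollary 5 in [7], with powers of two in place of distinct primes.

**Corollary 4.** *A U-Net with learnt upsampling has an instance whose output at $x$ is independent of the input and determines $x\bmod N$. This instance distinguishes $f^{dl}$ objects on any grid whose spacing is co-prime to $N$.*

**Proof 5.** Modify the pass-through instance in two ways. Give the first convolution zero weights and bias $1$. In the upsampling to level $k$, multiply $P_j$ by $2^{h(f^kj)}$. Write $x\bmod N=\sum_{k<l}f^kj_k$ with $j_k\in J$. The first output channel at $x$ is then

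$$\prod_{k<l}2^{h(f^kj_k)}=2^{h(x\bmod N)},$$

and $h$ is injective on $B$. ∎

## 4. Discussion and Conclusion

The count $f^{dl}$ rests on two facts: output functions have finite receptive fields, and the layer equations are unchanged by translations of the coarsest lattice. Compared with [7], our proof of Lemma 1 needs no closed form for the network, no ordering of pixels, no equivariance with unequal input and output shifts, and no recursion over nested subnetworks. It treats all dimensions and channel numbers directly, and it extends to every non-constant nonlinearity.

As in [7], the statements about objects concern the embeddings of representative pixels. Whether training makes embeddings constant across each extended object, and how the training tile size affects this, are separate questions that [7] investigates experimentally and that we do not address.

## References

[1] A. Chaman and I. Dokmanić. Truly shift-equivariant convolutional neural networks with adaptive polyphase upsampling. arXiv:2105.04040, 2021.

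[2] T. S. Cohen and M. Welling. Group equivariant convolutional networks. In *ICML*, 2016. arXiv:1602.07576.

[3] B. De Brabandere, D. Neven, and L. Van Gool. Semantic instance segmentation with a discriminative loss function. arXiv:1708.02551, 2017.

[4] B. Huang, D. Reichman, L. M. Collins, K. Bradbury, and J. M. Malof. Tiling and stitching segmentation output for remote sensing: Basic challenges and recommendations. arXiv:1805.12219, 2018.

[5] D. Novotny, S. Albanie, D. Larlus, and A. Vedaldi. Semi-convolutional operators for instance segmentation. In *ECCV*, 2018.

[6] O. Ronneberger, P. Fischer, and T. Brox. U-Net: Convolutional networks for biomedical image segmentation. In *MICCAI*, 2015.

[7] J. L. Rumberger, X. Yu, P. Hirsch, M. Dohmen, V. E. Guarino, A. Mokarian, L. Mais, J. Funke, and D. Kainmueller. How shift equivariance impacts metric learning for instance segmentation. In *ICCV*, 2021, with supplementary material. arXiv:2101.05846.

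[8] J. Xu, H. Kim, T. Rainforth, and Y. W. Teh. Group equivariant subsampling. arXiv:2106.05886, 2021.

[9] R. Zhang. Making convolutional networks shift-invariant again. In *ICML*, 2019. arXiv:1904.11486.
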